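# The Price of Restarting Gradient Corrections in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-timescale gradient correction (MTGC) equips every level of a federated hierarchy with a control variable, and rebuilds each lower-level variable from one stochastic gradient whenever the level above aggregates. Its known guarantee covers two levels and requires $O(\epsilon^{-3/2})$ aggregations to reach mean squared gradient norm $\epsilon$. We determine how far this guarantee can be improved. At any fixed depth, level $m$ must aggregate
$$\Theta\big(\epsilon^{-(3/2-2^{-m})}\big)$$
times, so the exponents from the server downward are $1,\ 5/4,\ 11/8,\dots$. The lower bound holds for every constant learning rate and every rule that rebuilds the corrections from a bounded number of fresh gradients, even if an oracle chooses all other corrections. MTGC attains it at all levels simultaneously. These results follow from upper and lower bounds that match in every parameter, up to factors depending only on the depth. Keeping the corrections instead of rebuilding them lowers every exponent to $1$.

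## 1 Introduction

In hierarchical federated learning (HFL), clients average their models frequently through nearby aggregators and rarely through a central server [2, 3, 4]. Heterogeneous data pulls the models apart at each of these timescales. Fang, Han, Chen, Wang and Brinton [1] introduced MTGC, which counters this with one correction per level, and proved a two-level non-convex guarantee with no heterogeneity term.

**Fundamental challenges.** That guarantee contains a term of order $T^{-2/3}$, where $T$ is the number of global rounds. The term does not improve with more local steps, group aggregations or clients. It could come from the proof, from the particular estimator used in MTGC, or from the design in which lower-level corrections are discarded and rebuilt. Separating these causes requires a lower bound that covers other correction rules, together with an analysis sharp enough to meet it. This leads to our question:

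> *How often must each level of a hierarchy aggregate if its gradient corrections are restarted whenever the level above aggregates?*

### 1.1 Contributions

- We prove a lower bound for all *restarting schemes*, a class containing MTGC with an arbitrary re-initialization rule (Theorem 4.2). The hard instances are convex and one-dimensional.
- We prove that MTGC matches this bound on non-convex problems at every depth (Theorem 4.1). This sharpens the two-level rate of [1] and supplies the multi-level analysis left open there.
- We derive the exact order of the number of aggregations at each level, including its dependence on the batch size used for restarts (Corollary 4.1).

### 1.2 Related Works

**Hierarchical FL.** Hierarchical averaging without corrections has been analyzed for identically distributed gradients [4, 5] and under bounded dissimilarity [3]. The closest result to ours is [1, Corollary 4.1], which is an upper bound for two levels.

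**Gradient correction.** For a single level, SCAFFOLD [6] removes the dependence on heterogeneity but retains a noise-induced bias [7]. Tovmasyan et al. [8] prove sharp convex rates for single-level SCAFFOLD when the control batch size equals the number of local steps. They also prove sharp non-convex rates for a client-selection variant. Their convex lower bound uses concavity to show that centered control errors cannot reduce the bias. Restarts across levels do not arise in these works.

**Lower bounds.** General non-convex lower bounds for samples and communication appear in [11, 12]. To turn model spread into bias, we use the piecewise quadratic of Woodworth et al. [9], analyzed sharply by Glasgow, Yuan and Ma [10]. We add hidden offsets to it and show, by an Assouad-type argument, that no restart can cancel them.

## 2 Background and Motivation

### 2.1 Problem Setup: Hierarchical FL

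We use the $M$-level system of [1, Appendix E]. The server is the root of a tree, and the clients are the leaves at depth $M$. Each node at depth $m-1$ is a *level-$m$ aggregator* and has $N_m\ge2$ children. A node at depth $m$ thus has $n_m=N_{m+1}\cdots N_M$ clients below it, with $n_M=1$. The objective is
$$f(x)=\frac1{n_0}\sum_iF_i(x),\qquad F_i(x)=\mathbb E F_i(x,\xi_i).$$
All models start at $0$, and $f(0)-\inf f\le\mathcal F_0$.

Level $m$ aggregates every $P_m$ steps, where $P_{m+1}$ divides $P_m$. Write $P=P_1$. Over $T$ global rounds there are $R=TP$ steps, and level $m$ aggregates $K_m=R/P_m$ times. Let $\hat x_r$ be the mean client model at step $r$. As in [1], the error is
$$\mathrm{Err}=\frac1{K_M}\sum_{k=0}^{K_M-1}\mathbb E\|\nabla f(\hat x_{kP_M})\|^2 .$$
The two-level system has $N$ groups of $n$ clients, with $P_2=H$ and $P_1=EH$.

### 2.2 Limitation of Existing Works

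Let the losses be $L$-smooth, let the gradient variance be at most $\sigma^2$, and put $\Delta=L\mathcal F_0$. For two levels, [1, Corollary 4.1] gives
$$\mathrm{Err}=O\left(\frac{\Delta}{T}+\sqrt{\frac{\Delta\sigma^2}{NnTEH}}+\Big(\frac{\Delta\sigma}{T}\Big)^{2/3}\right).\tag{1}$$
Whatever $E$ and $H$ are, this certifies error $\epsilon$ only after order $\epsilon^{-3/2}$ global rounds.

## 3 Algorithms

### 3.1 Intuition: Bursts of Drift

The following heuristic explains the two-level exponent. A correction built from one sample is wrong by about $\sigma$. During the next $H$ steps, with learning rate $\gamma$, the clients spread by about $\gamma H\sigma$. This burst occupies a fraction $1/E$ of the time.

The mean model moves slowly, so it responds to the time-averaged gradient bias, which is about $L\gamma H\sigma/E$. At $\gamma\approx1/(LEH)$, the squared bias is $\sigma^2/E^4$. We therefore expect $E\approx\epsilon^{-1/4}$ group aggregations in each of $\epsilon^{-1}$ global rounds.

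### 3.2 Restarting Schemes

Collect the client models and their stochastic gradients at step $r$ in arrays $X_r$ and $G_r$. Let $A_m$ replace each entry of an array by the mean over the clients below its depth-$m$ ancestor, and put $\Pi_m=A_m-A_{m-1}$. The range of $\Pi_m$ consists of the arrays that assign one vector to each depth-$m$ node, with siblings summing to zero. We identify a constant array with its value.

An *$m$-window* is an interval of steps $[kP_m,(k+1)P_m)$. A *scheme* runs
$$X_{r+1}=A_{\ell(r+1)}\Big[X_r-\gamma\Big(G_r+\sum_{m=1}^MC^m_r\Big)\Big],\qquad \ell(r)=\#\{m:P_m\nmid r\}.\tag{2}$$
The correction $C^m_r$ is square integrable, lies in the range of $\Pi_m$, and is constant on each $m$-window. It cannot depend on samples drawn after the first step of that window. The learning rate may depend on all the parameters above, but not on the instance.

An $m$-window is *fresh* if it starts at $0$, or if $m\ge2$ and it starts at a multiple of $P_{m-1}$. At its first step $r$, every client evaluates $B\ge1$ stochastic gradients at its current model. The first of these is its entry of $G_r$.

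**Definition.** A scheme is *restarting* if, in every fresh $m$-window, each level-$m$ aggregator computes its children's corrections solely from the fresh gradients of the clients below it. It may use any measurable rule, which may be randomized, time-dependent and tuned to the parameters. In all other windows the corrections may depend on the entire history and on the losses themselves.

### 3.3 Connection with MTGC

MTGC is the restarting scheme with
$$C^m_r=-\Pi_m\tilde G.\tag{3}$$
In a fresh window, $\tilde G$ is the mean of the fresh batch. Otherwise it is the mean of $G_s$ over the preceding $m$-window.

For $M=2$ and $B=1$, this is Algorithm 1 of [1], with $C^1=y$ and $C^2=z$. For larger $M$, it is the extension in [1, Appendix E], with the unspecified initial values chosen as in Algorithm 1. Hierarchical FedAvg is also a restarting scheme, as is MTGC with corrections reset to zero.

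## 4 Convergence Analysis

We work under the assumptions of [1].

**Assumption 1.** Every $F_i$ is $L$-smooth.

**Assumption 2.** Stochastic gradients are unbiased and have variance at most $\sigma^2$. Samples are independent across clients and evaluations.

An *instance* is a problem satisfying these assumptions with initial gap at most $\mathcal F_0$. The symbols $\lesssim,\gtrsim,\asymp$ hide factors depending only on $M$. With $P_0=\infty$, define
$$\omega_m=\frac1{\sqrt{n_m}}\left(\sqrt{P_m}+\frac{P_m^2}{\sqrt B\,P_{m-1}}\right),\qquad \omega=\sum_{m=1}^M\omega_m,$$
$$\mathcal R=\frac\Delta T+\sqrt{\frac{\Delta\sigma^2}{n_0R}}+\Big(\frac{\Delta\sigma\omega}{R}\Big)^{2/3}+\frac{\Delta^{3/4}}{T}\Big(\frac{\sigma^2}{n_1B}\Big)^{1/4}.$$

**Theorem 4.1 (upper bound).** If $\eta=\gamma LP\le1/(20M)$, then on every instance MTGC satisfies
$$\mathrm{Err}\lesssim\frac{\Delta}{\eta T}+\frac{\eta\sigma^2}{n_0P}+\frac{\eta^2\sigma^2\omega^2}{P^2}+\frac{\eta^3\sigma^2}{n_1BT}.\tag{4}$$
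A suitable learning rate in this range gives $\mathrm{Err}\lesssim\mathcal R$.

For $M=2$, this is the range $\gamma\le1/(40EHL)$ used in [1].

**Theorem 4.2 (lower bound).** Let $P_M\ge3$. For every restarting scheme and every $\gamma>0$, there is a one-dimensional instance with convex losses on which
$$\mathrm{Err}\gtrsim\min\{\Delta,\mathcal R\}.$$

The upper bound rests on averaging the drift over a global round before squaring it, since the usual mean-square drift overcharges short bursts. For the lower bound, we show that every restart leaves an estimation error, and that the resulting drift biases the mean model in a direction that no correction can reverse.

**Corollary 4.1 (aggregation complexity).** Fix the tree and $L,\mathcal F_0,\sigma>0$, and let constants depend on them. Let $\epsilon$ be sufficiently small, let $1\le B\le1/\epsilon$, and put
$$K_m^*=\frac1\epsilon\Big(\frac1{B\epsilon}\Big)^{1/2-2^{-m}}.$$

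1. Every restarting scheme with $\mathrm{Err}\le\epsilon$ on all instances has $K_m=\Omega(K_m^*)$ for every $m$, whatever its periods and learning rate.
2. MTGC achieves $\mathrm{Err}\le\epsilon$ with $K_m=O(K_m^*)$ for all $m$ simultaneously, using $O(\epsilon^{-2})$ gradients per client.
3. If (3) uses the fresh batch only at step $0$, and the preceding window thereafter, then $K_m=O(1/\epsilon)$ suffices at every level, even with $B=1$.

**Discussions.** For the two-level algorithm of [1] with $H\ge3$, the optimally tuned worst-case error has order
$$\frac\Delta T+\sqrt{\frac{\Delta\sigma^2}{NnTEH}}+\left[\frac{\Delta\sigma}{T}\Big(\frac1{E^2}+\frac1{E\sqrt H}+\frac1{\sqrt{nEH}}\Big)\right]^{2/3}+\frac{\Delta^{3/4}\sigma^{1/2}}{n^{1/4}T}$$
whenever this expression is at most $\Delta$. No other restarting scheme with $B=1$ does better.

Thus (1) is tight for bounded $E$. In that case, no number of local steps or clients brings $T$ below order $\epsilon^{-3/2}$. Group aggregations do help: $E\asymp\epsilon^{-1/4}$ and $H\asymp\epsilon^{-3/4}$ give $T=O(1/\epsilon)$. For $B=1$, the exponents at greater depth are:

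| Level $m$ | 1 | 2 | 3 | 4 | $m\to\infty$ |
|---|---|---|---|---|---|
| Exponent of $1/\epsilon$ in $K_m^*$ | $1$ | $5/4$ | $11/8$ | $23/16$ | $3/2$ |

## 5 Conclusion and Limitation

MTGC is optimal among restarting schemes, and restarting has a polynomial communication cost that grows down the hierarchy. The cost disappears if corrections are kept, or are rebuilt from batches of order $1/\epsilon$.

Our results assume equal branching within each level and a constant learning rate. The lower bound concerns the averaged error of [1] and the class in Section 3.2. It does not cover restart rules that also read the model or stored state. Nor does it cover server extrapolation, which can emulate minibatch SGD.

# Appendix

## A Proof of the Main Results

### A.1 Preliminaries

Round $t$ consists of the steps in $[tP,(t+1)P)$. Let $W_s$ be the noise in $G_s$. For a random array $V$, set
$$|V|_p=\Big(\frac1{n_0}\sum_i\mathbb E\|V_i\|^p\Big)^{1/p},\qquad p=1,2.$$
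The operators $A_m$ and $\Pi_m$ are orthogonal projections for $|\cdot|_2$. Also $|A_mV|_1\le|V|_1$ and $|\Pi_mV|_1\le2|V|_1$.

We use the entropy inequality [13, Chapter 4]: for bounded $Y$,
$$\mathbb E_{\mathbb P}Y\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^Y.$$

**Lemma A.1.** Every scheme satisfies $\hat x_{r+1}=\hat x_r-\gamma A_0G_r$. If $s$ lies in an $m$-window starting at $r$, then $X_r=A_{m-1}X_r$ and
$$A_mX_s=X_r-\gamma\sum_{v=r}^{s-1}\Big(A_mG_v+\sum_{l\le m}C^l_r\Big).$$

*Proof.* We have $A_mA_l=A_{\min(m,l)}$. Hence $A_mC^l$ equals $C^l$ for $l\le m$ and vanishes otherwise. Moreover, $\ell(r)\le m-1$, while $\ell(v)\ge m$ for $r<v\le s$. Apply $A_0$ and $A_m$ to (2). ∎

**Lemma A.2.** For an integer $p\ge3$ and reals $y,z$,
$$\Sigma:=\sum_{k=1}^{p-1}|y-kz|\gtrsim p|y|+p^2|z|.$$

*Proof.* Pairing $k$ with $p-k$ gives
$$2\Sigma\ge|z|\sum_{k=1}^{p-1}|p-2k|\ge|z|\,p(p-2)/2\ge p^2|z|/6.$$
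Consequently $(p-1)|y|\le\Sigma+p^2|z|/2\le7\Sigma$. ∎

### A.2 Proofs of Theorems 4.1 and 4.2 and Corollary 4.1

We first state five lemmas, which are proved in Section A.3.

**Upper-bound lemmas.** For an $m$-window $I$, let $\rho_{m,I}=L\max_{s\in I}|\Pi_mX_s|_2$. Let $D_s=\sum_m\rho_{m,I_m(s)}$, where $I_m(s)$ is the $m$-window containing $s$. Define
$$g_t=|\nabla f(\hat x_{tP})|_2,\qquad b_t=\frac1P\sum_{s\in\text{round }t}D_s,\qquad u_t=L\max_{tP\le s\le(t+1)P}|\hat x_s-\hat x_{tP}|_2,$$
all taken to be zero for $t=-1$. Put $\tau=\sigma/\sqrt{n_0P}$ and $\Delta_t=L\,\mathbb E[f(\hat x_{tP})-\inf f]$.

Let $\nu_{m,t}$ count the $m$-windows of round $t$ in which (3) uses a fresh batch, and set
$$q_t=\gamma L\sigma\sum_m\frac1{\sqrt{n_m}}\Big(2\sqrt{P_m}+\frac{\nu_{m,t}P_m^2}{P\sqrt B}\Big).$$
The next two lemmas assume $\eta\le1/(20M)$. They apply to MTGC and to the variant in Corollary 4.1(3).

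**Lemma A.3 (drift).** For all $t\ge0$,
$$u_t^2\le4\eta^2(g_t^2+b_t^2+\tau^2),$$
$$b_t\le2q_t+2M\eta\, b_{t-1}+3M\eta^2(g_t+g_{t-1}+2\tau).$$

**Lemma A.4 (descent).** We have $g_0^2\le2\Delta$, $\ \Delta_1\le2\Delta+u_0^2$, and
$$\Delta_{t+1}\le\Delta_t-\tfrac\eta4g_t^2+2\eta b_t^2+4\eta^2\tau^2 .$$

**Lower-bound lemmas.** Fix a restarting scheme and put
$$\bar\eta=\min\{\gamma LP,1/2\},\qquad \lambda=\frac{\bar\eta}{\gamma P}\le L.$$

**Lemma A.5 (necessary progress).** If $\mathrm{Err}\le\epsilon<\Delta/2$ on all one-dimensional convex instances, then $\bar\eta T\ge\Delta/(144\epsilon)$.

For each $m$, define a random instance $\mathcal H_m$ by
$$F_i'(x)=\phi(x)+\beta_i,\qquad \phi(x)=\frac\lambda4(3x+|x|),$$
with additive $\mathcal N(0,\sigma^2)$ gradient noise. To define the offsets, let $\zeta=\sigma/(10\sqrt{n_mB})$. At each level-$m$ aggregator, give children $2k-1$ and $2k$ the offsets $\zeta\theta_k$ and $-\zeta\theta_k$, where the $\theta_k$ are independent uniform signs. An unpaired child gets offset $0$. Each client inherits the offset of its depth-$m$ ancestor.

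Then $\beta$ lies in the range of $\Pi_m$, so $f'=\phi$ and the initial point is optimal. Every realization is a convex instance. Expectations on $\mathcal H_m$ include the signs.

**Lemma A.6 (restart error).** On $\mathcal H_m$, if a fresh $m$-window starts at $r$, then
$$|\phi(X_r)|_1+|\beta+C_r^m|_1\ge\zeta/9.$$

**Lemma A.7 (unavoidable spread).** On $\mathcal H_m$ with $P_m\ge3$, every $m$-window $I$ satisfies
$$\sum_{s\in I}|X_s|_1\gtrsim\frac{\gamma\sigma}{\sqrt{n_m}}\Big(P_m^{3/2}+\mathbf 1_{\{I\text{ fresh}\}}\frac{P_m^2}{\sqrt B}\Big).$$

#### A.2.1 Proof of Theorem 4.1

Let $\mathsf g^2=\sum_{t=0}^{T-1}g_t^2$ and $\mathsf b^2=\sum_{t=1}^{T-1}b_t^2$. The second sum omits the first round. Let $q$ be an upper bound on $q_t$ for $t\ge1$.

Lemma A.3 and the triangle inequality in $\ell_2$ give
$$\mathsf b\le2q\sqrt T+2M\eta(b_0+\mathsf b)+6M\eta^2(\mathsf g+\tau\sqrt T).$$
Since $M\eta\le1/20$,
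$$\mathsf b\le\frac{\mathsf g}{60}+O_M\big(q\sqrt T+\eta b_0+\eta\tau\sqrt T\big).\tag{5}$$
Lemmas A.3 and A.4 also give
$$b_0\lesssim q_0+\eta(\sqrt\Delta+\tau),\qquad \Delta_1\lesssim\Delta+\eta^2(b_0^2+\tau^2).$$

Summing the descent inequality from $t=1$ yields
$$\mathsf g^2\le2\Delta+4\Delta_1/\eta+8\mathsf b^2+16\eta T\tau^2 .$$
Substitute (5) and absorb the resulting term $16\mathsf g^2/3600$ on the left. This gives
$$\mathsf g^2+\mathsf b^2+\eta b_0^2\lesssim\Delta/\eta+\eta T\tau^2+Tq^2+\eta q_0^2 .$$
Throughout round $t$ we have $|\nabla f(\hat x_s)|_2\le g_t+u_t$. The bound on $u_t$ therefore implies
$$\mathrm{Err}\lesssim\frac\Delta{\eta T}+\eta\tau^2+q^2+\frac{\eta q_0^2}T.\tag{6}$$

For MTGC, $\nu_{m,t}=P/P_{m-1}$ when $m\ge2$, and $\nu_{1,t}=\mathbf 1_{\{t=0\}}$. We may thus take $q=2\eta\sigma\omega/P$, and then $q_0\le q+\eta\sigma/\sqrt{n_1B}$. This proves (4).

Finally, let $\eta$ be the minimum of $1/(20M)$ and the three values at which the first term of (4) equals one of the others. The first term then dominates, and it is $\lesssim\mathcal R$. ∎

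#### A.2.2 Proof of Theorem 4.2

Let $\epsilon$ be the supremum of $\mathrm{Err}$ over one-dimensional convex instances. It also bounds the expected error on each $\mathcal H_m$. We may assume $\epsilon<\Delta/1152$, since otherwise we are done. Lemma A.5 then gives
$$\bar\eta\ge\frac{\Delta}{144\,\epsilon T},\qquad \bar\eta T\ge8,\qquad T\ge16.\tag{7}$$
In particular $\epsilon\gtrsim\Delta/T$, which settles the case $\sigma=0$. Assume $\sigma>0$, and note that at least a third of the rounds have $t\ge T/2$.

*Variance.* Take $F_i=\lambda x^2/2$ with $\mathcal N(0,\sigma^2)$ gradient noise. By Lemma A.1, for $r\ge R/2$,
$$\mathbb Ef'(\hat x_r)^2=\frac{(\gamma\lambda\sigma)^2}{n_0}\sum_{k<r}(1-\gamma\lambda)^{2k}\ge\frac{\gamma\lambda\sigma^2}{2n_0}(1-e^{-8}).$$
Hence
$$\epsilon\gtrsim\bar\eta\sigma^2/(n_0P).\tag{8}$$

*Bias.* Take $\mathcal H_m$ and put $\mu_r=-\mathbb E\hat x_r$. Lemma A.1 gives the exact recursion
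$$\mu_{r+1}=\big(1-\tfrac34\gamma\lambda\big)\mu_r+\tfrac14\gamma\lambda|X_r|_1,\qquad\mu_0=0.$$
Let $a_k$ be the mean of $|X_s|_1$ over round $k$. We have $(1-\frac34\gamma\lambda)^P\ge1-\bar\eta\ge1/2$. Therefore every $r$ in round $t$ satisfies
$$\mu_r\ge\frac{\bar\eta}{16}\sum_{k<t}(1-\bar\eta)^{t-1-k}a_k,\qquad \mathbb Ef'(\hat x_r)^2\ge\frac{\lambda^2\mu_r^2}4.\tag{9}$$
The second inequality uses $|\phi(x)|\ge\lambda|x|/2$.

Summing Lemma A.7 over the windows of a round gives $a_k\gtrsim\gamma\sigma\omega_m$ for every $k$. Applying (9) to the rounds $t\ge T/2$ gives
$$\epsilon\gtrsim(\bar\eta\sigma\omega_m/P)^2.\tag{10}$$

For $m=1$, the first round is a fresh window, so $\lambda a_0\gtrsim\bar\eta\sigma/\sqrt{n_1B}$. Keeping only $k=0$ in (9) gives
$$\epsilon\gtrsim\frac{\bar\eta^4\sigma^2}{n_1BT}\sum_{t=1}^{T-1}(1-\bar\eta)^{2(t-1)}\gtrsim\frac{\bar\eta^3\sigma^2}{n_1BT}.\tag{11}$$

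Inserting (7) into (8), (10) and (11), we have shown
$$\epsilon\gtrsim\frac\Delta T,\qquad \epsilon^2\gtrsim\frac{\Delta\sigma^2}{n_0R},\qquad \epsilon^3\gtrsim\Big(\frac{\Delta\sigma\omega_m}R\Big)^2,\qquad \epsilon^4\gtrsim\frac{\Delta^3\sigma^2}{n_1BT^4}.\tag{12}$$
Since $\omega\le M\max_m\omega_m$, it follows that $\epsilon\gtrsim\mathcal R$. ∎

The first two inequalities in (12) hold for all periods. The third requires only $P_m\ge3$.

#### A.2.3 Proof of Corollary 4.1

Put $\varrho=1/(B\epsilon)\ge1$ and $\alpha_m=1/2-2^{-m}$. Then $\alpha_1=0$ and $2\alpha_m=\alpha_{m-1}+1/2$.

**Part 1.** By (12), $K_1=\Omega(1/\epsilon)$ and $R=\Omega(\epsilon^{-2})$. Let $m\ge2$. If $P_m\le2$, then $K_m\ge R/2$, which suffices. Otherwise, combine the third inequality in (12) with
$$\frac{\omega_m}R\ge\frac{P_m^2}{\sqrt{n_mB}\,P_{m-1}R}=\frac{K_{m-1}}{\sqrt{n_mB}\,K_m^2}.$$
This yields $(\epsilon K_m)^2=\Omega(\epsilon K_{m-1}\sqrt\varrho)$. By induction, $\epsilon K_m=\Omega(\varrho^{\alpha_m})$.

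**Part 2.** Choose
$$P_M=\lceil\epsilon^{-1}\varrho^{-\alpha_M}\rceil,\qquad P_{m-1}=\lceil2\varrho^{2^{-m}}\rceil P_m\quad(2\le m\le M),\qquad T=\lceil c/\epsilon\rceil,$$
with $c\ge1$. Then $P=\Theta(1/\epsilon)$ and $P_m/P=\Theta(\varrho^{-\alpha_m})$. Hence
$$\omega/P=O\big(P^{-1/2}+(B\varrho)^{-1/2}\big)=O(\sqrt\epsilon),\qquad\mathcal R=O(\epsilon/\sqrt c).$$
For a large constant $c$, Theorem 4.1 gives error at most $\epsilon$, with $K_m=O(K_m^*)$. Each client evaluates at most $R+BK_M=O(\epsilon^{-2})$ gradients.

**Part 3.** Here $\nu_{m,t}=\mathbf 1_{\{t=0\}}$ for every $m$. Thus (6) holds with $q\lesssim\eta\sigma/\sqrt P$ and $q_0\lesssim\eta\sigma$. Taking $\eta=1/(20M)$ gives $\mathrm{Err}=O(1/T+1/P)$. Choose $T=\lceil c/\epsilon\rceil$ and $P_m=2^{M-m}T$, with $c$ large. ∎

### A.3 Proofs of Lemmas A.3–A.7

#### A.3.1 Proof of Lemma A.3

Let $d_s=L|X_s-\hat x_s|_2$. Since $X_s-\hat x_s=\sum_m\Pi_mX_s$, we have $d_s\le D_s$. If an $m$-window $I$ starts at $r$, then $\Pi_lX_r=0$ for $l\ge m$, and $I$ lies in a single $l$-window for each $l<m$. Therefore
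$$d_r\le D_s\quad\text{for every }s\in I.\tag{13}$$

Fix $t$, and decompose each gradient array evaluated at step $s$ as
$$\big(\nabla F_i(\hat x_{tP})\big)_i+e_s+\text{noise}.\tag{14}$$
By smoothness, $|e_s|_2\le d_s+u_t$ in round $t$, and $|e_s|_2\le d_s+2u_{t-1}$ in round $t-1$. Noises from distinct clients or evaluations are orthogonal in $L^2$. Hence $A_m$, applied to a sum of $k$ distinct noise arrays, gives an array of norm at most $\sigma\sqrt{k/n_m}$. The same holds for $\Pi_m=\Pi_mA_m$.

Lemma A.1 now gives $u_t\le\eta(g_t+b_t+u_t+\tau)$. Thus
$$u_t\le1.1\,\eta(g_t+b_t+\tau),\tag{15}$$
which implies the first claim.

For an $m$-window $I$ of round $t$ starting at $r$, and $s\in I$, Lemma A.1 and (3) give
$$\Pi_mX_s=-\gamma\sum_{v=r}^{s-1}\Pi_m(G_v-\tilde G).$$
The first term of (14) cancels in this sum. If $I$ uses a fresh batch, set $I'=I$ and $\chi=1$. Otherwise, let $I'$ be the preceding window and set $\chi=0$. Using (13) in the first case, we obtain
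$$\rho_{m,I}\le\gamma L\Big[\sum_{s\in I}D_s+\sum_{s\in I'}D_s+2P_m(u_t+u_{t-1})+\frac{\sigma}{\sqrt{n_m}}\Big(2\sqrt{P_m}+\frac{\chi P_m}{\sqrt B}\Big)\Big].$$

Multiply by $P_m/P$, and sum over $m$ and over the windows of round $t$. For each $m$, a step of round $t$ is counted at most three times, and a step of round $t-1$ at most once. Hence
$$b_t\le q_t+M\eta(3b_t+b_{t-1}+2u_t+2u_{t-1}).$$
Substituting (15) and using $\eta\le M\eta\le1/20$ gives
$$0.84\,b_t\le q_t+1.11M\eta\,b_{t-1}+2.2M\eta^2(g_t+g_{t-1}+2\tau).$$
The second claim follows. ∎

#### A.3.2 Proof of Lemma A.4

Smoothness gives $g_0^2\le2\Delta$ and
$$\Delta_1\le\Delta+g_0u_0+u_0^2/2\le2\Delta+u_0^2.$$
Next, apply smoothness between $\hat x_{tP}$ and $\hat x_{(t+1)P}$, and use (14). The noise of round $t$ has mean zero given $\hat x_{tP}$, so
$$\Delta_{t+1}\le\Delta_t-\eta g_t^2+\eta g_t(b_t+u_t)+\tfrac12u_t^2\le\Delta_t-\tfrac\eta2g_t^2+\eta b_t^2+u_t^2 .$$
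Insert the bound on $u_t^2$ and use $4\eta\le1/5$. ∎

#### A.3.3 Proof of Lemma A.5

All instances in this proof are noiseless.

**Part I (a bound on $\gamma R$).** Take $F_i(x)=gx+\kappa x^2/2$ with $g^2=2\kappa\mathcal F_0$. By Lemma A.1, $f'(\hat x_r)=(1-\gamma\kappa)^rg$.

For $\kappa=\min\{L,1/(2\gamma R)\}$, this gives $\epsilon\ge\kappa\mathcal F_0/2$. Since $\epsilon<\Delta/2$, we must have $\kappa<L$, and so
$$\gamma LPT\ge\Delta/(4\epsilon).$$
The choice $\kappa=L$ shows that $\gamma L<2$, because otherwise $\epsilon\ge2\Delta$.

**Part II (a bound on $T$).** Choose a uniformly random set $S$ of $\lfloor N_1/2\rfloor$ children of the root, and let $p=|S|/N_1\in[1/3,1/2]$. With $g=\sqrt\Delta$, give the clients below $S$ the loss $gx$, and give the others $gx+Lx^2/2$. The initial gap is $g^2/(2(1-p)L)\le\mathcal F_0$.

All gradients at step $0$ equal $g$. The first level-one corrections $y_j$ are therefore independent of $S$.

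For $r<P$, put $\vartheta=\gamma Lr$ and $\psi=1-(1-\gamma L)^r\in[0,\vartheta]$. By Lemma A.1, the mean model below child $j$ is $-(g+y_j)\vartheta/L$ if $j\in S$, and $-(g+y_j)\psi/L$ otherwise. Averaging over $S$ and using $\sum_jy_j=0$ gives
$$\mathbb Ef'(\hat x_r)=g\big(1-p(1-p)\vartheta-(1-p)^2\psi\big).$$
This has absolute value at least $g/2$ whenever $\vartheta\le1/2$ or $\vartheta\ge9$.

Consider the times $r=kP_M<P$, and let $J\ge1$ of them satisfy $\vartheta\le1/2$. Any such time with $k\ge18J$ has $\vartheta>9$. So the bound applies to at least a fraction $1/18$ of these times. Jensen's inequality now gives $\epsilon\ge\Delta/(72T)$.

Combining the two parts, $\bar\eta T=\min\{\gamma LPT,\,T/2\}\ge\Delta/(144\epsilon)$. ∎

#### A.3.4 Proof of Lemma A.6

Fix a level-$m$ aggregator. Write $N=N_m$ and $J=\lfloor N/2\rfloor\ge N/3$. At step $r$ its clients share a model $x$, which may depend on the signs. From each child $j$, the aggregator receives $n_mB$ observations. Given the past, these are independent with law $\mathcal N(\phi(x)+\beta_j,\sigma^2)$.

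Let $c_1,\dots,c_N$ be the corrections it outputs, and define
$$Z=\#\{k\le J:\operatorname{sign}(c_{2k-1})=\theta_k\},\qquad\operatorname{sign}(0)=1.$$
Each counted index contributes at least $\zeta$ to $\sum_j|c_j+\beta_j|$, so this sum is at least $\zeta Z$.

We compare two auxiliary laws. Both preserve the joint law of the signs, the past and the scheme's random seed.

- Under $\mathbb P'$, the common shift $\phi(x)$ in the observations is replaced by $h=\phi(x)\mathbf 1_{\{|\phi(x)|\le\zeta\}}$.
- Under $\mathbb Q$, the observations are independent $\mathcal N(0,\sigma^2)$ noise.

Since $\sum_j\beta_j=0$,
$$\mathrm{KL}(\mathbb P'\|\mathbb Q)=\frac{n_mB}{2\sigma^2}\,\mathbb E\sum_j(h+\beta_j)^2\le\frac{n_mBN\zeta^2}{\sigma^2}\le\frac{3J}{100}.$$
Under $\mathbb Q$, the corrections are independent of the signs, so $Z\sim\mathrm{Bin}(J,1/2)$. The entropy inequality gives
$$\mathbb E_{\mathbb P'}[J/2-Z]\le\frac{3J}{100}+J\log\cosh\tfrac12\le\frac{3J}{100}+\frac J8\le\frac J6 .$$

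Using the same noise, the true observations and those under $\mathbb P'$ agree whenever $|\phi(x)|\le\zeta$. By Markov's inequality,
$$\mathbb EZ\ge J/3-J\,\mathbb E|\phi(x)|/\zeta .$$
It follows that
$$\frac1N\sum_j\mathbb E|c_j+\beta_j|\ge\frac\zeta9-\mathbb E|\phi(x)|.$$
Averaging over the level-$m$ aggregators proves the lemma. ∎

#### A.3.5 Proof of Lemma A.7

Let $I$ start at $r$. Put $U=\beta+\sum_{l\le m}C_r^l$ and $V=X_r-\gamma A_mW_r$. For $1\le k<P_m$, define
$$Y_k=V-\gamma kU-\gamma\sum_{v=r+1}^{r+k-1}A_mW_v .$$
By Lemma A.1,
$$Y_k=A_mX_{r+k}+\gamma\sum_{v=r}^{r+k-1}A_m\phi(X_v).$$
Since $|\phi(x)|\le\lambda|x|$ and $\gamma\lambda P_m\le1$, we obtain
$$\sum_{k=1}^{P_m-1}|Y_k|_1\le2\sum_{s\in I}|X_s|_1.\tag{16}$$

The noise sum in the definition of $Y_k$ is independent of $(U,V)$. Its entries are centered Gaussians of variance $(k-1)\sigma^2/n_m$. Shifting a symmetric random variable cannot reduce its mean absolute value, so
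$$|Y_k|_1\ge\gamma\sigma\sqrt{\frac{2(k-1)}{\pi n_m}}.$$
Summing over $k$, and using $P_m\ge3$ and (16), gives the first term of the lemma.

Now suppose that $I$ is fresh. Jensen's inequality gives
$$|Y_k|_1\ge|V-\gamma kU|_1,\qquad |V|_1\ge|X_r|_1\ge\gamma P_m|\phi(X_r)|_1 .$$
Also $2|U|_1\ge|\Pi_mU|_1=|\beta+C^m_r|_1$. Applying Lemma A.2 entrywise, and then Lemma A.6, we get
$$\sum_{k=1}^{P_m-1}|Y_k|_1\gtrsim P_m|V|_1+\gamma P_m^2|U|_1\gtrsim\gamma P_m^2\big(|\phi(X_r)|_1+|\beta+C_r^m|_1\big)\gtrsim\frac{\gamma\sigma P_m^2}{\sqrt{n_mB}}.$$
Together with (16), this gives the second term. ∎
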